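# Stable Convexification of Quadratic Equations with an Asymptotically Minimal Number of Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider the problem of finding a vector $\mathbf V\in\mathbb C^n$ from quadratic specifications that may be designed in advance. No method can determine every $\mathbf V$ up to phase from fewer than $4n-O(\log n)$ specifications. This paper shows that convexity and stability are both attainable at this rate. For every $\varepsilon>0$ and all large $n$, we construct at most $(4+\varepsilon)n$ squared-magnitude specifications from which one semidefinite program (SDP) recovers every $\mathbf V$. The SDP amplifies arbitrary errors in the data by a factor that depends on $\varepsilon$ but not on $n$. For each fixed $r$, the same holds for all positive semidefinite matrices of rank at most $r$ with $(4+\varepsilon)rn$ specifications, and the constant 4 is again optimal. A version with no random choices has amplification $n^{o(1)}$. The construction carries the rule of minimizing squared currents from the power flow problem to holomorphic differentials on a surface modeled on an expander graph. The specifications are designed, and are not those of a given power network.

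## I. INTRODUCTION

Power flow, state estimation and phase retrieval all lead to problems of the form

$$\text{find }\ \mathbf V\in\mathbb C^n\quad\text{subject to}\quad\langle\mathbf V\mathbf V^*,\mathbf M_i\rangle=X_i,\quad i=1,\dots,m,\tag{1}$$

where the matrices $\mathbf M_i$ are Hermitian. One would like the data to determine $\mathbf V$ up to phase, a convex program to find it, and small errors in the data to remain small. This paper asks whether the last two requirements cost more specifications than the first.

### A. Semidefinite Programming Relaxation

Madani, Lavaei and Baldick [1] approach (1) through the convex problem

$$\underset{\mathbf W\succeq0}{\text{minimize}}\ \ \langle\mathbf W,\mathbf M\rangle\quad\text{subject to}\quad\langle\mathbf W,\mathbf M_i\rangle=X_i,\quad i=1,\dots,m,\tag{2}$$

in which $\mathbf M$ is a design variable. For the $2n-1$ classical specifications of a network with admittance matrix $\mathbf Y$, they prove that $\mathbf M=\mathbf Y^*\mathbf Y$ recovers a neighborhood of the flat voltage profile. They ask how large the recoverable region can be made, and observe numerically that extra specifications enlarge it.

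Their objective is the sum of squared currents, and it has a property that is the starting point of this work. Regard $\mathbf W$ as the second moment of a random voltage vector. Suppose that the mean squared voltage $v>0$ and the mean complex power $P+\mathbf iQ$ are specified at some location. By the Cauchy–Schwarz inequality, the mean squared current there is at least $(P^2+Q^2)/v$. Equality forces the ratio of current to voltage to be deterministic. No small-angle assumption is involved.

### B. Number of Specifications

Distinguishing all vectors up to phase requires $m\ge4n-O(\log n)$ [2], and $4n-4$ specifications suffice [3], [4]. For positive semidefinite matrices of rank at most $r$, with $r$ fixed, the lower bound is $4r(n-r)-O(\log n)$ [5].

The closest guarantees for convex recovery of every signal are of two kinds.

- For the PhaseLift program [6] with Gaussian vectors, Candès and Li [7] obtain an error bound independent of $n$ when $m\ge c_0n$. The rank-$r$ versions need $m\ge c_0rn$ [8], [9]. Here $c_0$ is a sufficiently large constant.
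- Building on Chen et al. [10], Kech [11] uses $5n-6$ explicit squared magnitudes, or $4r(n-r)+n-2r$ specifications for rank $r$. Carmeli et al. [12] use five orthonormal bases. The stability constants in [11] and [12] come from compactness, and both papers leave their estimation open.

### C. Contributions

We prove that, for fixed $r$ and $\varepsilon$ and all large $n$, a dimension-free error bound of the first kind holds with $(4+\varepsilon)rn$ designed squared magnitudes. The count is optimal to leading order. For $\varepsilon<1/r$, it is also smaller than the counts of the second kind. The error constant is not evaluated and may be very large when $\varepsilon$ is small.

For $r=1$, the unknown is encoded as a voltage profile $p(t)$ on a family of closed lines, and $p'(t)$ plays the role of the current. The specifications provide voltage magnitudes and, through a finite difference, active powers. The objective is the mean squared current. The proof has three parts.

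1. The profiles are holomorphic differentials on a surface. Their products span only about $2n$ dimensions, so about $4n$ readings control the magnitude and the power everywhere on the lines.
2. A competitor to the true solution with nearly minimal current produces two orthonormal profiles with a small Wronskian.
3. This is impossible if the surface is an expander and no admissible profile is concentrated on a small set.

Several ingredients come from earlier work. Polynomials sampled on two curves are used in [4] and [11], and products of sections on curves of large genus in [13]. Expander graphs enter phase retrieval in [14]. Grohs and Rathmair [15] derive stability from a weighted Poincaré inequality, with a constant that depends on the signal. The obstruction caused by almost disjoint signals is studied in [16]. The surfaces follow Buser [17], and Lemma 2 is a periodic case of sampling theory in the disc [18]. The main new step is Lemma 6, where a small power of the signal serves as a weight whose Poincaré constant is independent of the signal.

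### D. Notations

The nuclear norm is $\|\cdot\|_*$, and $x_+=\max\{x,0\}$. For $\boldsymbol\nu\in\mathbb R^m$, let $\|\boldsymbol\nu\|_{\rm av}=\frac1m\sum_i|\nu_i|$. Given $\mathbf a_1,\dots,\mathbf a_m\in\mathbb C^n$, write $\mathcal A(\mathbf Z)=(\mathbf a_i^*\mathbf Z\mathbf a_i)_{i=1}^m$. The symbol $\mathbb E_{\mathcal Y}$ denotes the average over $\mathcal Y$ with respect to area, length or counting measure.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $r$, $\varepsilon$ and the fixed orders and exponents in a statement. They never depend on $n$, on the graph $\Gamma$, or on the parameters $D$ and $h$ introduced below.

## II. PRELIMINARIES

A subspace $\mathcal T\subseteq\mathbb R^L$ has *distortion at most* $D\ge1$ if $(\frac1L\sum x_i^2)^{1/2}\le\frac DL\sum|x_i|$ for all $x\in\mathcal T$. We use the following results.

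- **(F1)** For every large even $N$, a deterministic polynomial-time algorithm produces a simple 3-regular graph on $N$ vertices whose second smallest Laplacian eigenvalue is at least $1/10$ [19].
- **(F2)** For fixed $\alpha\in(0,1)$, the space $\mathbb R^L$ has a subspace of codimension at most $\alpha L$ with distortion bounded in terms of $\alpha$ alone [20]. A deterministic polynomial-time algorithm achieves distortion $(\log L)^{O(\log\log\log L)}$ [21].

Let $\Gamma$ be a graph as in (F1). For each vertex, take an oriented regular right-angled hyperbolic hexagon, which has area $\pi$ and side length $\operatorname{arccosh}2<2$. Call three alternate sides *seams*. Glue the other sides according to the edges of $\Gamma$ so as to obtain an oriented surface, and double it along its boundary.

The result is a closed connected hyperbolic surface $\mathcal X$ of area $2\pi N$ and genus $1+N/2$. The $3N$ seams form a union $\mathcal R$ of disjoint closed geodesics. They are fixed by the reflection $\sigma$ that exchanges the two halves. Cut each seam into $J$ equal pieces, and let $\Lambda_J$ be the set of their $3JN$ midpoints.

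The universal cover of $\mathcal X$ is the unit disc with metric $2|dz|/(1-|z|^2)$, tiled by the hexagons. Seams alternate with the other sides around each tile. Hence the lifts of $\mathcal R$ and $\Lambda_J$ are, up to isometry, independent of $\Gamma$. Balls $B(x,\rho)$ and distances $d(x,y)$ are always taken in this cover.

*Lemma 1:* There is an absolute constant $\lambda>0$ such that $\lambda\,\mathbb E_{\mathcal X}|g|^2\le\mathbb E_{\mathcal X}|\nabla g|^2$ for every smooth $g$ with mean zero.

*Proof:* Let $\Pi_v$ be the doubled hexagon of vertex $v$, and let $g_v$ be the mean of $g$ on it. For adjacent $v$ and $w$, the set $\Pi_v\cup\Pi_w$ is a copy of a fixed connected compact surface with boundary. Its Poincaré inequality gives

$$|g_v-g_w|^2+\int_{\Pi_v}|g-g_v|^2\le C\int_{\Pi_v\cup\Pi_w}|\nabla g|^2 .$$

Sum over the edges and use $\sum_v|g_v|^2\le10\sum_{vw\in\Gamma}|g_v-g_w|^2$. ∎

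Let $\mathcal H_\ell$ be the space of holomorphic $\ell$-differentials on $\mathcal X$. In the disc, such a differential has the form $F=\hat F(z)\,dz^\ell$, and its pointwise length is $|F|=|\hat F(z)|\,((1-|z|^2)/2)^\ell$. Three classical facts are needed.

- **(F3)** For $\ell\ge2$, $\dim\mathcal H_\ell=(\ell-\frac12)N$, and no point is a zero of every element of $\mathcal H_\ell$ [22].
- **(F4)** For $p_1,\dots,p_j\in\mathcal H_\ell$, the Wronskian $\operatorname{Wr}(p_1,\dots,p_j)$ belongs to $\mathcal H_{j\ell+j(j-1)/2}$ [22]. With $\mathbf p=(p_1,\dots,p_{j-1})$ and the empty Wronskian equal to 1, Jacobi's identity states that
$$\operatorname{Wr}\big(\operatorname{Wr}(\mathbf p,p_j),\operatorname{Wr}(\mathbf p,p_{j+1})\big)=\operatorname{Wr}(\mathbf p)\operatorname{Wr}(\mathbf p,p_j,p_{j+1}).$$
- **(F5)** For $f,g\in\mathcal H_k$ written in the upper half-plane, the Rankin–Cohen bracket
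$$[f,g]_j=\sum_{a+b=j}(-1)^a\binom{2k+j-1}{a}\binom{2k+j-1}{b}f^{(a)}g^{(b)}$$
commutes with real Möbius changes of coordinate and belongs to $\mathcal H_{2k+j}$ [23].

Orient each component of $\mathcal R$ and parameterize it by arc length $t$. This parameter extends to a holomorphic coordinate on the strip $|\operatorname{Im}t|<\pi/2$, which $z=\mathbf ie^t$ identifies with the upper half-plane. We write $F(t)$ for the coefficient of $dt^\ell$, so that $|F|=|F(t)|$ on $\mathcal R$. The differential $F^\dagger=\overline{\sigma^*F}$ is holomorphic and satisfies $F^\dagger(t)=\overline{F(\bar t)}$.

Define $F^\sharp(x)=\sup_{B(x,2)}|F|$. If $x\in\mathcal R$ has coordinate $t_0$, Cauchy's estimates give

$$|F^{(a)}(t)|\le CF^\sharp(x)\qquad\text{for }|t-t_0|\le1.\tag{3}$$

For every $s>0$, subharmonicity of $|\hat F|^s$ gives $F^\sharp(x)^s\le C\int_{B(x,3)}|F|^s$. A ball of radius 3 contains a bounded length of lifted seams and a bounded number of lifted points of $\Lambda_J$. Exchanging the order of integration therefore yields

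$$\mathbb E_{\mathcal Y}(F^\sharp)^s\le C\,\mathbb E_{\mathcal X}|F|^s,\qquad\mathcal Y\in\{\mathcal X,\mathcal R,\Lambda_J\}.\tag{4}$$

The next lemma provides the reverse inequalities.

*Lemma 2:* Let $F\in\mathcal H_\ell$ and $0<s\le1$.

i) If $s(3J+1-\ell)>1$, then $\mathbb E_{\mathcal X}|F|^s\le C\,\mathbb E_{\Lambda_J}|F|^s$.

ii) $\mathbb E_{\mathcal X}|F|^s\le C\,\mathbb E_{\mathcal R}|F|^s$.

*Proof:* Put $\kappa=3J$, so that $\kappa\ge\ell+1$ in Part (i). On one fixed surface of the family, solve

$$\Delta g=2\pi\sum_{w\in\Lambda_J}\delta_w-\kappa .$$

This is possible because the right side has integral zero. Lift $g$ to the disc. The lifted point set $\tilde\Lambda$ is the same for all $\Gamma$, so this function serves for every surface. Moreover, $e^g$ is comparable to $\min\{1,d(\cdot,\tilde\Lambda)\}$.

Fix $x\notin\tilde\Lambda$ and choose the disc coordinate with $x=0$. Since $\Delta\log(1-|z|^2)=-1$, there is a holomorphic function $\Phi$, with simple zeros exactly on $\tilde\Lambda$, such that $|\Phi(z)|(1-|z|^2)^\kappa=e^{g(z)}$. Consequently,

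$$|\Phi(0)|\le C|w|,\qquad|\Phi'(w)|\ge c(1-|w|^2)^{-\kappa-1},\qquad w\in\tilde\Lambda.$$

The function $|F|$ is bounded, and $e^{-g}$ is periodic and locally integrable. Also, $1-|z|^2$ is comparable to $e^{-d(0,z)}$, while a ball of radius $\rho$ has area $O(e^\rho)$. Thus the Euclidean area integral of $|\hat F/\Phi|/(1-|z|^2)$ is at most a multiple of the finite hyperbolic integral $\int e^{-g}e^{-2d(0,z)}$. It follows that $\oint|\hat F/\Phi|\,|dz|\to0$ along some sequence of centered circles with radii tending to 1.

Apply the residue theorem to $\hat F/(z\Phi)$ on these circles. This gives

$$|F|(x)\le\sum_{w\in\tilde\Lambda}\frac{|\Phi(0)|\,|\hat F(w)|}{|w|\,|\Phi'(w)|}\le C\sum_{w\in\tilde\Lambda}|F|(w)\,e^{-(\kappa+1-\ell)d(x,w)}.$$

Raise both sides to the power $s$, use subadditivity, and integrate over a fundamental domain. The resulting kernel is integrable on the disc because $s(\kappa+1-\ell)>1$. This proves Part (i).

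For Part (ii), choose $J$ large enough for Part (i). On an arc of small length $\gamma$ around $w\in\Lambda_J$, inequality (3) gives $|F(w)|^s\le|F(t)|^s+C\gamma^sF^\sharp(w)^s$. Averaging and using (4), we obtain

$$\mathbb E_{\mathcal X}|F|^s\le C\gamma^{-1}\mathbb E_{\mathcal R}|F|^s+C\gamma^s\,\mathbb E_{\mathcal X}|F|^s .$$

The last term is absorbed by taking $\gamma$ to be a small constant. ∎

## III. MAIN RESULTS

### A. Design of the Specifications

Fix $r\ge1$ and $\varepsilon>0$. Choose an integer $k\ge3$ with $4(k+r+1)/(k-2)<4+\varepsilon$, and put $J=\lceil2(k+r)/3\rceil$. Given a large $n$, let $N$ be the smallest even integer with $(k-2)N\ge n$. Build $\mathcal X$ as above and write $\Lambda=\Lambda_J$.

Let $\mathcal T\subseteq\mathbb R^\Lambda$ have codimension at most $N$ and distortion at most $D$. By (F3), the differentials $p\in\mathcal H_k$ whose values on $\Lambda$ lie in $\mathcal T+\mathbf i\mathcal T$ form a complex space of dimension at least $(k-\frac32)N\ge n$. Let $\mathcal S$ be any $n$-dimensional subspace of it, with the Hilbert norm

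$$\|p\|^2=\mathbb E_{\mathcal R}\big(|p|^2+|p^{(r)}|^2\big).\tag{5}$$

An orthonormal basis identifies $\mathbf V\in\mathbb C^n$ with $p\in\mathcal S$. For $0<h\le1/(2r)$, define the vectors $\mathbf a_i$ by requiring the numbers $\mathbf a_i^*\mathbf V$ to be

$$c_1\,p(w+\mathbf ilh),\qquad w\in\Lambda,\quad l=0,\dots,2r-1,\tag{6}$$

where $c_1$ is a normalizing constant. For large $n$, their number satisfies

$$m=6rJN\le4r(k+r+1)\Big(\frac n{k-2}+2\Big)\le(4+\varepsilon)rn.\tag{7}$$

When $r=1$, the trace in this basis is the mean squared current plus the mean squared voltage. The latter is fixed by the specifications. Thus the trace is here the analogue of the objective $\mathbf Y^*\mathbf Y$ of [1].

### B. Global and Stable Recovery

*Definition 1:* The vectors $\mathbf a_1,\dots,\mathbf a_m$ are *$(r,K)$-stable* if $\frac1m\sum_i\mathbf a_i\mathbf a_i^*\preceq\mathbf I$ and

$$\|\mathbf Z\|_*\le K\big(\operatorname{trace}\{\mathbf Z\}+K\|\mathcal A(\mathbf Z)\|_{\rm av}\big)\tag{8}$$

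for every Hermitian $\mathbf Z$ with at most $r$ negative eigenvalues.

The first condition fixes the scale. It implies $\|\mathcal A(\mathbf Z)\|_{\rm av}\le\|\mathbf Z\|_*$ for every Hermitian $\mathbf Z$.

**Theorem 1:** For every $r\ge1$ and $\varepsilon>0$, there are constants $K$ and $n_0$ such that, for every $n\ge n_0$, the space $\mathbb C^n$ contains an $(r,K)$-stable family of at most $(4+\varepsilon)rn$ vectors.

This result is a consequence of the following quantitative statement.

**Theorem 2:** There is a constant $C=C(r,\varepsilon)$ such that, for large $n$ and suitable $h$ and $c_1$ depending only on $r$, $\varepsilon$ and $D$, the vectors (6) are $(r,CD^C)$-stable. In particular, the deterministic choices of $\Gamma$ and $\mathcal T$ in (F1) and (F2) give $K\le(\log n)^{O(\log\log\log n)}$ for fixed $r$ and $\varepsilon$.

The second statement involves no random choice. We do not analyze the cost of evaluating the differentials numerically.

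For inexact data, we use a penalized form of (2), as in [24]:

$$\underset{\mathbf W\succeq0}{\text{minimize}}\quad\operatorname{trace}\{\mathbf W\}+K\|\mathcal A(\mathbf W)-\mathbf X\|_{\rm av}.\tag{9}$$

**Corollary 1:** Consider an $(r,K)$-stable family, a matrix $\mathbf W_0\succeq0$, and data $\mathbf X=\mathcal A(\mathbf W_0)+\boldsymbol\nu$.

i) If $\operatorname{rank}\{\mathbf W_0\}\le r$ and $\boldsymbol\nu=0$, then $\mathbf W_0$ is the unique solution of (2) with $\mathbf M=\mathbf I$ and $\mathbf M_i=\mathbf a_i\mathbf a_i^*$. In particular, the recoverable region is all of $\mathbb C^n$.

ii) Let $\mathbf W_r$ be a best rank-$r$ approximation of $\mathbf W_0$. For every $\boldsymbol\nu$, every solution $\widehat{\mathbf W}$ of (9) satisfies

$$\|\widehat{\mathbf W}-\mathbf W_0\|_*\le2K^2\|\boldsymbol\nu\|_{\rm av}+(2K^2+1)\|\mathbf W_0-\mathbf W_r\|_* .$$

*Remark 1:* Part (i) implies that $\mathcal A$ is injective on positive semidefinite matrices of rank at most $r$. By [2] and [5], the number 4 in Theorem 1 cannot be lowered.

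### C. Proofs

We develop six lemmas before proving the theorems. The first two describe the norm (5) and the information contained in the specifications.

*Lemma 3:* For $p\in\mathcal S$ and $\mathcal Y\in\{\mathcal X,\mathcal R,\Lambda,\Lambda_1\}$,

$$\mathbb E_{\mathcal Y}(p^\sharp)^2\le C\|p\|^2,\qquad\|p\|^2\le C\,\mathbb E_{\mathcal R}|p|^2,\qquad\|p\|\le CD\,\mathbb E_{\mathcal X}|p|.$$

*Proof:* Apply Lemma 2 to $p^2\in\mathcal H_{2k}$ with $s=1$, noting that $3J>2k$. Together with (3) and (4), this shows that $\|p\|^2$, $\mathbb E_{\mathcal X}|p|^2$, $\mathbb E_{\mathcal R}|p|^2$ and $\mathbb E_\Lambda|p|^2$ are comparable. The first two inequalities follow. The distortion bound for the real and imaginary parts gives $(\mathbb E_\Lambda|p|^2)^{1/2}\le2D\,\mathbb E_\Lambda|p|$, and (4) yields the third. ∎

Write a Hermitian matrix as $\mathbf Z=\sum_i\epsilon_i\phi_i\phi_i^*$, where $\epsilon_i=\pm1$ and the $\phi_i\in\mathcal S$ are orthogonal. Then $\|\mathbf Z\|_*=\sum_i\|\phi_i\|^2$. Define on $\mathcal R$ the functions

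$$G_{ab}(t)=\sum_i\epsilon_i\,\phi_i^{(a)}(t)\,\overline{\phi_i^{(b)}(t)},$$

which are linear in $\mathbf Z$, and set

$$e(\mathbf Z)=\sum_{a+b\le2r-1}\mathbb E_{\mathcal R}|G_{ab}|.$$

We have $\operatorname{trace}\{\mathbf Z\}=\mathbb E_{\mathcal R}(G_{00}+G_{rr})$. By (3) and Lemma 3, $e(\mathbf Z)\le C\|\mathbf Z\|_*$. The same bounds allow us to fix a constant $c_1>0$ such that $\frac1m\sum_i\mathbf a_i\mathbf a_i^*\preceq\mathbf I$.

*Lemma 4:* Every Hermitian $\mathbf Z$ satisfies

$$e(\mathbf Z)\le Ch^{-2r}\|\mathcal A(\mathbf Z)\|_{\rm av}+Ch\|\mathbf Z\|_*.$$

*Proof:* For a polynomial $P(x_1,x_2)$, let $P[\mathbf Z]$ be the function obtained by replacing each monomial $x_1^ax_2^b$ with $G_{ab}$. Multiplication by $x_1+x_2$ corresponds to differentiation in $t$. Put

$$e_0=\sum_{j<2r}\mathbb E_\Lambda\big|(x_1-x_2)^j[\mathbf Z]\big|.$$

For $w\in\Lambda$, the function $g_w(y)=\sum_i\epsilon_i|\phi_i(w+\mathbf iy)|^2$ satisfies $g_w^{(j)}(0)=\mathbf i^j(x_1-x_2)^j[\mathbf Z](w)$. Its derivatives of order at most $2r$ on $[0,1]$ are bounded by $C\sum_i\phi_i^\sharp(w)^2$. The numbers $c_1^2g_w(lh)$ are the entries of $\mathcal A(\mathbf Z)$. Finite differences and Lemma 3 therefore give

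$$e_0\le Ch^{-2r}\|\mathcal A(\mathbf Z)\|_{\rm av}+Ch\|\mathbf Z\|_*.$$

It remains to prove $e(\mathbf Z)\le Ce_0$. Call $P$ *controlled* if, for each $i\ge0$, the $i$-th derivative of $P[\mathbf Z]$ has mean absolute value at most $C_ie_0$ on both $\mathcal R$ and $\Lambda$. Controlled polynomials form a linear space that is closed under multiplication by $x_1+x_2$.

Let $0\le j<2r$, and assume that all polynomials of degree less than $j$ are controlled. Every polynomial of degree $j$ can be written as

$$\alpha(x_1-x_2)^j+(x_1+x_2)P_1+P_2,\qquad\deg P_1,\ \deg P_2<j.\tag{10}$$

Under $z=\mathbf ie^t$, the bracket in (F5) becomes an operator with constant coefficients and the same leading part. Hence the differential $\sum_i\epsilon_i[\phi_i,\phi_i^\dagger]_j\in\mathcal H_{2k+j}$ restricts on $\mathcal R$ to $B_j[\mathbf Z]$, for a fixed polynomial $B_j$ of degree $j$.

By (10) and the induction hypothesis, $\mathbb E_\Lambda|B_j[\mathbf Z]|\le Ce_0$. Since $3J>2k+j$, Lemma 2(i) with $s=1$, followed by (3) and (4), shows that $B_j$ is controlled.

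All leading terms of $B_j$ have the same sign at $(1,-1)$, so its coefficient $\alpha$ in (10) is nonzero. Thus $(x_1-x_2)^j$ is controlled, and so is every polynomial of degree $j$. The induction is complete. ∎

In the Cauchy–Schwarz argument of Section I-A, the ratio of current to voltage may be unbounded. The next lemma provides a bounded substitute.

*Lemma 5:* Let $1\le j\le r$, $p_1,\dots,p_j\in\mathcal S$ and $0<\gamma\le1$. There are measurable functions $b_a$ on $\mathcal R$, with $|b_a|\le\gamma^{-C}$, such that the operator $Lp=p^{(j)}-\sum_{a<j}b_ap^{(a)}$ satisfies

$$\sum_{i=1}^j\mathbb E_{\mathcal R}|Lp_i|^2\le C\gamma\sum_{i=1}^j\|p_i\|^2.$$

*Proof:* Let $g$ be a real function on a seam with $|g'|,|g''|\le C$, and let $g_\tau$ be its truncation to $[-\tau,\tau]$, where $\tau\le1$. Integration by parts gives

$$\int_{\{|g|\le\tau\}}|g'|^2=\int g'g_\tau'\le C\tau.$$

The same bound holds for vector-valued $g$, coordinate by coordinate. Hence the set where $|g|\le\tau$ and $|g'|>\tau^{1/3}$ has length at most $C\tau^{1/3}$. If the derivatives of $g$ up to order $j+1$ are bounded by $C$, iteration shows that

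$$|g(t)|\le\tau\ \Longrightarrow\ \max_{i\le j}|g^{(i)}(t)|\le\tau^{3^{-j}}\tag{11}$$

outside a set of length at most $C\tau^{3^{-j}}$.

Consider $\mathbf p=(p_1,\dots,p_j)$ on one seam. Let $\omega$ be the maximum of $|\mathbf p^{(a)}|$ over the seam and over $a\le2j+1$. By (3), applied at the midpoint, and Lemma 3, the average of $\omega^2$ over all seams is at most $C\sum_i\|p_i\|^2$. By homogeneity, it suffices to assume $\omega=1$ and obtain $\int|L\mathbf p|^2\le C\gamma$ on the seam.

Put $\Omega_l=\mathbf p\wedge\mathbf p'\wedge\dots\wedge\mathbf p^{(l-1)}$, so that $\Omega_0=1$ and $\Omega_{j+1}=0$. Define $\tau_0=\gamma$ and $\tau_{l+1}=\tau_l^{(j+2)3^j}$. At each $t$, let $l\le j$ be the smallest index with $|\Omega_{l+1}|<\tau_{l+1}$. Then $|\Omega_l|\ge\tau_l$. By (11), outside an exceptional set of length at most $C\gamma$,

$$|\Omega_{l+1}^{(i)}|\le\tau_l^{j+2},\qquad i=0,\dots,j.$$

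Fix a nonexceptional $t$, and let $U$ be the span of $\mathbf p,\dots,\mathbf p^{(l-1)}$. Let $d_i$ be the largest distance from $U$ of the vectors $\mathbf p,\dots,\mathbf p^{(l+i)}$, with $d_{-1}=0$.

By the product rule, $\Omega_{l+1}^{(i)}$ equals $\Omega_l\wedge\mathbf p^{(l+i)}$ plus a bounded number of wedge products of $l+1$ derivatives of lower order. Since $\dim U=l$, each of these products has norm at most $Cd_{i-1}$. Therefore,

$$\tau_ld_i\le\tau_l^{j+2}+Cd_{i-1}.$$

It follows that $d_i\le C\tau_l^{j+1-i}$. Thus $\mathbf p^{(j)}$ is within $C\gamma$ of $U$.

Let $b_0,\dots,b_{l-1}$ be the coefficients of the projection of $\mathbf p^{(j)}$ onto $U$. Cramer's rule bounds them by $1/\tau_l\le\gamma^{-C}$. Set the remaining coefficients to zero. On the exceptional set, set all coefficients to zero, so that $|L\mathbf p|\le1$ there. This gives the required integral bound. ∎

The following lemma is where expansion is used.

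*Lemma 6:* Let $\ell\ge2$, $0<s\le1$ and $\beta=\min\{\lambda/(2\ell),\,s/2\}$. Suppose that $F_1,F_2\in\mathcal H_\ell$, and that $u=(|F_1|^2+|F_2|^2)^{1/2}$ satisfies $\mathbb E_{\mathcal X}u^{2s}\le C$. Then

$$\min_{\xi\in\mathbb C^2,\ |\xi|=1}\mathbb E_{\mathcal X}|\xi_1F_1+\xi_2F_2|^s\le C\Big(\mathbb E_{\mathcal X}|\operatorname{Wr}(F_1,F_2)|^{s/2}\Big)^{\beta/2}.$$

*Proof:* Both sides are continuous in $(F_1,F_2)$. By (F3), we may therefore assume that $F_1$ and $F_2$ have no common zero. Write $H=\operatorname{Wr}(F_1,F_2)$.

Let $f(x)$ be the $2\times2$ orthogonal projector onto the vector $(\hat F_1,\hat F_2)^T$ at $x$. It does not depend on the local coordinate. With Frobenius norms, direct differentiation gives

$$|\nabla f|=\frac{2|H|}{u^2},\qquad\Delta\log u=\tfrac12|\nabla f|^2-\ell.$$

Hence, for every $b>0$,

$$\Delta u^b\ge b\,u^b\big(\tfrac12|\nabla f|^2-\ell\big).\tag{12}$$

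Put $v=u^\beta$, and choose the constant matrix $f_0$ so that $(f-f_0)v$ has mean zero. Lemma 1, integration by parts and (12) give

$$\begin{aligned}\lambda\,\mathbb E_{\mathcal X}|f-f_0|^2v^2&\le\mathbb E_{\mathcal X}\big|\nabla\big((f-f_0)v\big)\big|^2\\&=\mathbb E_{\mathcal X}v^2|\nabla f|^2-\mathbb E_{\mathcal X}|f-f_0|^2\,v\Delta v\\&\le\mathbb E_{\mathcal X}v^2|\nabla f|^2+\beta\ell\,\mathbb E_{\mathcal X}|f-f_0|^2v^2.\end{aligned}$$

Since $\beta\ell\le\lambda/2$, we obtain

$$\mathbb E_{\mathcal X}|f-f_0|^2u^{2\beta}\le\frac2\lambda\,\mathbb E_{\mathcal X}u^{2\beta}|\nabla f|^2.\tag{13}$$

To bound the right side, set $b=\beta/(1-\beta/4)$. Multiply (12) by a fixed radial cutoff that equals 1 on $B(x,1)$ and is supported in $B(x,2)$. Integration by parts gives

$$\int_{B(x,1)}u^b|\nabla f|^2\le Cu^\sharp(x)^b.$$

Now $u^{2\beta}|\nabla f|^2=(u^b|\nabla f|^2)^{1-\beta/4}(4|H|^2)^{\beta/4}$. By Hölder's inequality,

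$$\int_{B(x,1)}u^{2\beta}|\nabla f|^2\le Cu^\sharp(x)^\beta H^\sharp(x)^{\beta/2}.$$

Average over $x$. Since $\beta/(2s)+\beta/s\le1$ and $u^\sharp\le F_1^\sharp+F_2^\sharp$, Hölder's inequality and (4) yield

$$\mathbb E_{\mathcal X}u^{2\beta}|\nabla f|^2\le C\big(\mathbb E_{\mathcal X}|H|^{s/2}\big)^{\beta/s}.\tag{14}$$

Let $f_1$ be a rank-one orthogonal projector nearest to $f_0$, and choose a unit vector $\xi$ with $f_1\bar\xi=0$. Then

$$|\xi_1F_1+\xi_2F_2|=u\,|f\bar\xi|\le u\,|f-f_1|\le2u\,|f-f_0|.$$

Since $s/2+(1-\beta)/2\le1$, one more application of Hölder's inequality gives

$$\mathbb E_{\mathcal X}|\xi_1F_1+\xi_2F_2|^s\le2\big(\mathbb E_{\mathcal X}|f-f_0|^2u^{2\beta}\big)^{s/2}\big(\mathbb E_{\mathcal X}u^{2s}\big)^{(1-\beta)/2}.$$

Combining this with (13) and (14) completes the proof. ∎

From now on, fix $s=1/(r+1)$.

*Lemma 7:* If $1\le j\le r+1$ and $p_1,\dots,p_j\in\mathcal S$ are orthonormal, then

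$$\mathbb E_{\mathcal R}|\operatorname{Wr}(p_1,\dots,p_j)|^s\ge cD^{-C}.$$

*Proof:* By Lemma 2(ii), it suffices to prove the bound for $\mathbb E_{\mathcal X}$. For $j=1$, it follows from Lemma 3 and the interpolation inequality

$$(\mathbb E_{\mathcal X}|p|)^{2-s}\le\mathbb E_{\mathcal X}|p|^s\,(\mathbb E_{\mathcal X}|p|^2)^{1-s}.$$

Cauchy's estimates give $|\operatorname{Wr}(p_1,\dots,p_j)|\le C\prod_ip_i^\sharp$. Since $js\le1$, Hölder's inequality and Lemma 3 imply

$$\mathbb E_{\mathcal X}|\operatorname{Wr}(p_1,\dots,p_j)|^{2s}\le C.\tag{15}$$

Assume the claim for some $j\le r$, and let $p_1,\dots,p_{j+1}$ be orthonormal. With $\mathbf p=(p_1,\dots,p_{j-1})$, apply Lemma 6 to $F_1=\operatorname{Wr}(\mathbf p,p_j)$ and $F_2=\operatorname{Wr}(\mathbf p,p_{j+1})$. Its hypothesis holds by (15).

For every unit vector $\xi$, the differential $\xi_1F_1+\xi_2F_2$ is the Wronskian of the orthonormal family $(\mathbf p,\xi_1p_j+\xi_2p_{j+1})$. The induction hypothesis, Lemma 6 and (F4) therefore give

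$$cD^{-C}\le\mathbb E_{\mathcal X}\big|\operatorname{Wr}(\mathbf p)\operatorname{Wr}(p_1,\dots,p_{j+1})\big|^{s/2}.$$

By the Cauchy–Schwarz inequality and (15), the right side is at most $C\big(\mathbb E_{\mathcal X}|\operatorname{Wr}(p_1,\dots,p_{j+1})|^s\big)^{1/2}$. ∎

*Lemma 8:* Define $\eta(\mathbf Z)=e(\mathbf Z)+(\operatorname{trace}\{\mathbf Z\})_+$. For $j=0,\dots,r$, there is a number $1\le K_j\le CD^C$ such that $\|\mathbf Z\|_*\le K_j\,\eta(\mathbf Z)$ whenever $\mathbf Z$ has at most $j$ negative eigenvalues.

*Proof:* We can take $K_0=1$. Assume the claim for $j-1$. Normalize $\|\mathbf Z\|_*=1$, put $\eta=\eta(\mathbf Z)$, and write

$$\mathbf Z=\sum_iq_iq_i^*-\sum_{i=1}^jp_ip_i^*,$$

where all the vectors are orthogonal and some may be zero. We must show that $\eta\ge cD^{-C}$.

Choose $C_1\ge1$ with $\eta(pp^*)\le C_1\|p\|^2$ for all $p$, and put $\mu=1/(4C_1K_{j-1})$. If some $\|p_i\|^2\le\mu$, apply the induction hypothesis to $\mathbf Z+p_ip_i^*$. It gives $\frac34\le K_{j-1}\eta+\frac14$, which is sufficient.

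We may therefore assume $\|p_i\|^2>\mu$ for all $i$. By the definition of $G_{00}$ and Lemma 3,

$$\sum_i\|q_i\|^2\ge\mathbb E_{\mathcal R}|p_1|^2-\eta\ge c\mu-\eta.$$

If $\eta\ge c\mu/2$, we are done. Otherwise $\sum_i\|q_i\|^2\ge c\mu/2$.

Let $L$ be the operator of Lemma 5 for $p_1,\dots,p_j$ and a parameter $\gamma\in(0,1]$. Expanding the squares gives

$$\sum_i|Lq_i|^2-\sum_i|Lp_i|^2\le G_{jj}+\gamma^{-C}\sum_{a+b<2j}|G_{ab}|.$$

Moreover, $\mathbb E_{\mathcal R}G_{jj}\le\eta$. For $j<r$, this follows from the definition of $e$. For $j=r$, it follows from $\mathbb E_{\mathcal R}G_{rr}=\operatorname{trace}\{\mathbf Z\}-\mathbb E_{\mathcal R}G_{00}$. Consequently,

$$\sum_i\mathbb E_{\mathcal R}|Lq_i|^2+\sum_i\mathbb E_{\mathcal R}|Lp_i|^2\le C(\gamma+\gamma^{-C}\eta).$$

Select a nonzero $q_i$ minimizing $\mathbb E_{\mathcal R}|Lq_i|^2/\|q_i\|^2$. Normalizing this vector and $p_1,\dots,p_j$ produces an orthonormal family $\psi_1,\dots,\psi_{j+1}$ with

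$$\mathbb E_{\mathcal R}|L\psi_i|^2\le\frac C\mu(\gamma+\gamma^{-C}\eta),\qquad i=1,\dots,j+1.$$

At each $t$, row operations replace the last row of their Wronskian by $(L\psi_1,\dots,L\psi_{j+1})$. Hence

$$|\operatorname{Wr}(\psi_1,\dots,\psi_{j+1})|\le C\sum_i|L\psi_i|\prod_{l\ne i}\psi_l^\sharp .$$

Raise this to the power $s$ and average over $\mathcal R$. Hölder's inequality applies because $(j+1)s/2\le1$. Together with Lemmas 3 and 7, it gives

$$cD^{-C}\le\big((\gamma+\gamma^{-C}\eta)/\mu\big)^{s/2}.$$

Since $\mu\ge cD^{-C}$, there is a number $\delta=cD^{-C}\le1$, independent of $\gamma$, such that $\gamma+\gamma^{-C}\eta\ge\delta$. The choice $\gamma=\delta/2$ yields $\eta\ge(\delta/2)^{C+1}$, as required. ∎

*Proof of Theorem 2:* Let $\mathbf Z$ have at most $r$ negative eigenvalues. Lemmas 4 and 8 give

$$\|\mathbf Z\|_*\le K_r\big(Ch^{-2r}\|\mathcal A(\mathbf Z)\|_{\rm av}+Ch\|\mathbf Z\|_*+(\operatorname{trace}\{\mathbf Z\})_+\big).$$

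The number $K_r$ does not depend on $h$. Taking $h=\min\{1/(2r),\,1/(2CK_r)\}$, we obtain

$$\|\mathbf Z\|_*\le K'\big(\|\mathcal A(\mathbf Z)\|_{\rm av}+(\operatorname{trace}\{\mathbf Z\})_+\big),\qquad1\le K'\le CD^C.$$

Let $K\ge2K'$. If the trace is nonnegative, (8) follows at once. If it is negative, then

$$\operatorname{trace}\{\mathbf Z\}+K\|\mathcal A(\mathbf Z)\|_{\rm av}\ge-\|\mathbf Z\|_*+2\|\mathbf Z\|_*=\|\mathbf Z\|_*,$$

and (8) holds again. The last assertion follows from (F2) with $L=3JN$ and $\alpha=1/(3J)$. ∎

*Proof of Theorem 1:* The fraction $\alpha=1/(3J)$ depends only on $r$ and $\varepsilon$. By (F2), the distortion $D$ can be taken independent of $n$. The result follows from Theorem 2 and (7). ∎

*Proof of Corollary 1:* For every $\mathbf W\succeq0$, the matrix $\mathbf W-\mathbf W_r$ has at most $r$ negative eigenvalues. In Part (i), inequality (8) shows that every feasible $\mathbf W\ne\mathbf W_0$ has a strictly larger trace than $\mathbf W_0$.

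For Part (ii), put $\mathbf Z=\widehat{\mathbf W}-\mathbf W_r$ and $\boldsymbol\nu'=\mathbf X-\mathcal A(\mathbf W_r)$. Comparing the objective of (9) at $\widehat{\mathbf W}$ and $\mathbf W_r$ gives

$$\operatorname{trace}\{\mathbf Z\}+K\|\mathcal A(\mathbf Z)\|_{\rm av}\le2K\|\boldsymbol\nu'\|_{\rm av}.$$

By (8), $\|\mathbf Z\|_*\le2K^2\|\boldsymbol\nu'\|_{\rm av}$. The claim follows from $\|\boldsymbol\nu'\|_{\rm av}\le\|\boldsymbol\nu\|_{\rm av}+\|\mathbf W_0-\mathbf W_r\|_*$ and the triangle inequality. ∎

## IV. ILLUSTRATIVE EXAMPLES

*Example 1:* Take $r=1$ and $k=20$. Then $J=14$ and $m=84N\le\frac{14}3n+168$. For large $n$, this is below $5n-6$. With $\mathcal T$ of bounded distortion, the error bound of Corollary 1 is independent of $n$.

*Example 2:* A single closed line without the surface behaves very differently. Encode $\mathbf V$ as $p(t)=\sum_{j=0}^{n-1}V_je^{\mathbf ijt}$, and specify the magnitude $|p|^2$ and the active power $\operatorname{Im}\{p'\bar p\}$ at any real points. Let

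$$p_\pm=\big((1\pm e^{\mathbf it})/2\big)^{n-1}.$$

Then $|p_+p_-|\le2^{1-n}$ and $|p_\pm'p_\mp|\le n2^{1-n}$. Every reading of $p_++p_-$ is therefore within $O(n2^{-n})$ of the corresponding reading of $p_+-p_-$.

On the other hand, the coefficient vectors of $p_\pm$ have norms at least $n^{-1/2}$ and an exponentially small inner product. The two lifted matrices are thus at nuclear distance at least $c/n$. Noise amplification is exponential, because the line splits into two parts that barely interact. Lemmas 6 and 7 exclude such a splitting for the space $\mathcal S$.

*Example 3:* The same proof covers real unknowns. Let $r=1$. The space from which $\mathcal S$ is selected is invariant under $p\mapsto p^\dagger$, so $\mathcal S$ can be given an orthonormal basis that is real on $\mathcal R$.

For a real symmetric $\mathbf Z$, we then have $G_{10}=G_{01}$. The quantity $e_0$ in the proof of Lemma 4 reduces to $\mathbb E_\Lambda|G_{00}|$, so the readings with $l=1$ in (6) can be discarded. For large $n$, the remaining at most $(2+\varepsilon)n$ real vectors satisfy (8) on real symmetric matrices, with $K$ independent of $n$ when $D$ is bounded. At least $2n-1$ real vectors are needed for uniqueness alone [25].

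## V. CONCLUSIONS

When the specifications can be designed, global recovery by one SDP with dimension-free noise amplification needs, to leading order, no more specifications than uniqueness. The count is $4n$ for complex vectors, $2n$ for real vectors, and $4rn$ for complex positive semidefinite matrices of fixed rank $r$. The proof combines the minimization of squared currents with a weighted Poincaré inequality on an expander surface.

The best dependence of $K$ on $\varepsilon$ and $r$ remains open, as does a deterministic construction with bounded $K$. By Theorem 2, the latter would follow from deterministic subspaces of bounded distortion and arbitrarily small proportional codimension. It is also open which of these guarantees can be obtained when the specifications must be taken from a prescribed network.

## REFERENCES

[1] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow problem over arbitrary networks," in *Proc. IEEE Conf. Decision and Control*, 2015.

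[2] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Commun. Math. Phys.*, vol. 318, 2013.

[3] A. Conca, D. Edidin, M. Hering, and C. Vinzant, "An algebraic characterization of injectivity in phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[4] B. G. Bodmann and N. Hammen, "Stable phase retrieval with low-redundancy frames," *Adv. Comput. Math.*, vol. 41, 2015.

[5] M. Kech, P. Vrana, and M. M. Wolf, "The role of topology in quantum tomography," *J. Phys. A*, vol. 48, 265303, 2015.

[6] E. J. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Commun. Pure Appl. Math.*, vol. 66, 2013.

[7] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.*, vol. 14, 2014.

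[8] R. Kueng, H. Rauhut, and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

[9] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, "Stable low-rank matrix recovery via null space properties," *Inf. Inference*, vol. 5, 2016.

[10] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz, and B. Zeng, "Uniqueness of quantum states compatible with given measurement results," *Phys. Rev. A*, vol. 88, 012109, 2013.

[11] M. Kech, "Explicit frames for deterministic phase retrieval via PhaseLift," arXiv:1508.00522.

[12] C. Carmeli, T. Heinosaari, M. Kech, J. Schultz, and A. Toigo, "Efficient pure state quantum tomography from five orthonormal bases," arXiv:1604.02970.

[13] D. V. Chudnovsky and G. V. Chudnovsky, "Algebraic complexities and algebraic curves over finite fields," *J. Complexity*, vol. 4, 1988.

[14] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon, "Phase retrieval with polarization," *SIAM J. Imaging Sci.*, vol. 7, 2014.

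[15] P. Grohs and M. Rathmair, "Stable Gabor phase retrieval and spectral clustering," *Commun. Pure Appl. Math.*, vol. 72, 2019.

[16] D. Freeman, T. Oikhberg, B. Pineau, and M. A. Taylor, "Stable phase retrieval in function spaces," *Math. Ann.*, 2024.

[17] P. Buser, "Cubic graphs and the first eigenvalue of a Riemann surface," *Math. Z.*, vol. 162, 1978.

[18] K. Seip, "Beurling type density theorems in the unit disk," *Invent. Math.*, vol. 113, 1993.

[19] N. Alon, "Explicit expanders of every degree and size," *Combinatorica*, vol. 41, 2021.

[20] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR Izv.*, vol. 11, 1977.

[21] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, 2010.

[22] H. M. Farkas and I. Kra, *Riemann Surfaces*, 2nd ed. Springer, 1992.

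[23] D. Zagier, "Modular forms and differential operators," *Proc. Indian Acad. Sci. Math. Sci.*, vol. 104, 1994.

[24] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow equations in the presence of noisy measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[25] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.
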